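# Backtracking Stops by Itself: A Cube-root Law for Interaction Search with the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a hierarchical search for interactions goes if it is left to run. The Backtracking algorithm of Shah (2016) follows a Lasso solution path until a new main effect enters, adds the interactions between that variable and its predecessors to the design matrix, and starts again. It is run with a cap on the number of restarts. Without the cap, one might expect it to work its way up to all $p(p-1)/2$ interactions.

We show that it does not. For $n$ observations on $p$ independent Gaussian variables, with $n\asymp p^\alpha$ and $0<\alpha<2$, it halts after collecting $\min\{n,(np)^{1/3}\}$ main effects, up to logarithmic factors. This holds even though the last path is followed until the fit nearly interpolates the data. When $\alpha>1/2$, the search is stopped by the spurious interactions that it has itself created.

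In that range we also find, with its exact constant, the size a main effect must have in order ever to enter. Consequently there are true interactions that a two-stage Lasso offers as candidates and that Backtracking never does.

## 1 Introduction

Given a response $Y\in\mathbb R^n$ and a design matrix $X_C$ whose columns are indexed by a set of candidate variables $C$, the Lasso (Tibshirani, 1996) solves
$$
\min_{\mu,\beta}\Big\{\tfrac1{2n}\|Y-\mu\mathbf 1-X_C\beta\|_2^2+\lambda\|\beta\|_1\Big\}.
$$
When there are thousands of main effects, putting every interaction into $C$ is expensive. Backtracking (Shah, 2016) grows $C$ gradually. It records the main effects that have been active so far, the *ever active set*, and offers the interactions among them as candidates. Whenever this set grows, a new solution path is begun. The user supplies a maximum number of paths, $T$.

We ask what happens when $T=\infty$. There are two parts to the question.

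1. How many variables and interactions does the algorithm collect before it halts?
2. Can a missed interaction always be recovered by increasing $T$?

A single Lasso fit needs at most $n$ non-zero coefficients. This does not answer the first question, since the ever active set is a union over many fits. Each batch of interactions changes the residual, the new residual may bring in another variable, and that variable supplies another batch.

For a random normal design we show that the answer to the first question is
$$
m^*=\min\{n,(np)^{1/3}\}
$$
main effects, up to logarithmic factors. When $n=p$, for example, the algorithm collects about $p^{2/3}$ main effects and $p^{4/3}$ interactions. The answer to the second question is no, and we locate the boundary for main effects whose own interactions are of comparable size.

### 1.1 Related Work

The theory of hierarchical interaction search has concentrated on when the signal is found. Shah (2016) gives conditions under which some Backtracking candidate set contains every true interaction and none involving a noise variable. Hao and Zhang (2014) prove screening guarantees for forward selection. Hao, Feng and Zhang (2018) prove sign consistency for the first stage of the two-stage Lasso and propose the related path algorithm RAMP. An earlier iterative scheme is due to Bickel, Ritov and Tsybakov (2010). For the ordinary Lasso, Wainwright (2009) and Su (2018) study whether and when a noise variable first enters.

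Our subject is the rest of the run, in which a polynomial number of noise variables enter and generate new columns. We know of no earlier non-trivial bound on its length. Work on the complexity of the Lasso path (Mairal and Yu, 2012; Li and Singer, 2018; Sharma, 2026) treats a single path with a design fixed in advance.

Several of our tools are borrowed.

- The description of the Lasso residual as a projection is standard (Tibshirani and Taylor, 2012). Bellec and Tsybakov (2017) combine the resulting Lipschitz property with Gaussian concentration.
- Lemma 7 is the combination of Šidák's inequality and concentration used in discrepancy theory by Rothvoss (2017).
- Lemma 8(i) is a compression argument in the style of Littlestone and Warmuth (1986) and Clarkson (1995).
- Lemma 8(ii) is a version of Gluskin's (1989) theorem on random polytopes; see also Guédon et al. (2019). We need an analogue for entrywise products of adaptively chosen vectors. Rudelson (2012) studies singular values of related product matrices.
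- Counting entries to a path by deleting one column is a familiar device, used for example by Sharma (2026).

### 1.2 Outline of the Idea

The chance that a fresh noise variable enters a Lasso fit is governed by the ratio of $\lambda$ to the norm of the residual. If there are enough candidates to fit the noise, the residual shrinks in proportion to $\lambda$, and lowering $\lambda$ no longer makes entry easier. Adding candidates raises the level at which this happens. We show that the interactions among $m$ variables act in this respect like $m^2$ independent columns, however those variables were selected.

It remains to count entries over the whole run. A union bound over the paths is of no use, because their number is the quantity we are trying to bound. Instead we use the nesting of the candidate sets. It implies that the rescaled residuals of all the paths together have a covering number that does not depend on how many paths there are.

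### 1.3 Organisation of the Paper

Section 2 gives a heuristic derivation of the exponent. Section 3 defines the algorithm and rewrites it in terms of projections. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2 Motivation

This section is heuristic and is not used in the proofs.

Suppose that $Y$ is pure noise, and that each candidate is active independently with a probability $q$ that increases as $\lambda$ falls. Then there are $m\approx pq$ active main effects. They generate about $m^2$ interactions, of which about $m^2q$ are active. Since there is room for only $n$ active variables, we need
$$
m\lesssim n\qquad\text{and}\qquad m^2q\approx m^3/p\lesssim n .
$$
This suggests that the search stalls at $m\approx m^*$. For $n\gg\sqrt p$ the second constraint binds first, so the interactions fill the model while the main effects still occupy a vanishing share of it.

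When $n\asymp p^\alpha$ with $1/2<\alpha<2$, the stall occurs at $q\approx p^{-(2-\alpha)/3}$. With main effects alone, and $\alpha<1$, the path could continue to $q\approx p^{-(1-\alpha)}$. To see the effect of this gap, consider
$$
Y=\sigma\sqrt{\frac{2r\log p}{n}}\,(X_1+X_2)+M\sigma\sqrt{\frac{\log p}{n}}\,X_{\{1,2\}}+\varepsilon , \tag{1}
$$
where $X_{\{1,2\}}$ is the interaction of the first two variables, $\sigma^2$ is the noise variance and $M$ is a large constant. The two main effects have marginal $p$-values of about $p^{-r}$. If $1-\alpha<r<(2-\alpha)/3$, they should appear on the main effects path but lie beyond the reach of Backtracking. Corollary 3 confirms this.

## 3 Backtracking with the Lasso

We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. Let $H=\{x\in\mathbb R^n:\mathbf 1^Tx=0\}$, and let $P$ be the orthogonal projection on to $H$. Variables are indexed by subsets $v\subseteq\{1,\dots,p\}$ of size one or two, and we write $j$ for $\{j\}$. From raw columns $Z_1,\dots,Z_p$ we form
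$$
X_j=PZ_j/d_j,\qquad X_{\{j,k\}}=P(X_j\circ X_k)/d_{jk},
$$
where the positive scalars $d_j,d_{jk}$ make every column have norm $\sqrt n$. This is the standardisation of Shah (2016). Let $C_1$ be the set of all main effects. For $A\subseteq C_1$, let $\mathcal I(A)$ be the set of pairs of distinct elements of $A$.

### 3.1 The Algorithm without a Cap

As in the theoretical part of Shah (2016), we allow only pairwise interactions and follow each path continuously in $\lambda$. The Lasso residual $R(\lambda,C)$ is unique and satisfies $|X_v^TR(\lambda,C)|\le n\lambda$ for all $v\in C$. As in least angle regression (Efron et al., 2004), a variable is said to *enter* when this inequality becomes an equality. Let $\lambda_L>0$ be the smallest tuning parameter used.

**Algorithm 1.** Set $A_1=\emptyset$ and $k=1$.

1. Let $C_k=C_1\cup\mathcal I(A_k)$. Follow the Lasso path with candidates $C_k$ down from $\lambda=\infty$, until a main effect outside $A_k$ enters or $\lambda_L$ is reached.
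2. If any such main effects have entered, add them to $A_k$ to form $A_{k+1}$, increment $k$ and return to step 1. Otherwise stop and set $\hat A=A_k$.

The algorithm computes at most $|\hat A|+1$ paths and creates $\binom{|\hat A|}{2}$ interactions. The original algorithm finishes by completing its earlier paths. That step creates no candidates, and we omit it.

### 3.2 A Dual Description

For $\sigma>0$, which will be the noise level, put
$$
t=\frac{\sigma}{\sqrt n\,\lambda},\qquad t_L=\frac{\sigma}{\sqrt n\,\lambda_L},\qquad y=\frac{PY}{\sigma\sqrt n},
$$
and define
$$
K(C)=\{\theta\in H:\ |X_v^T\theta|\le1\text{ for all }v\in C\}.
$$
Writing $\Pi_K$ for Euclidean projection on to $K$, the KKT conditions give $R(\lambda,C)/(n\lambda)=\Pi_{K(C)}(ty)$. For a set $A$ of main effects, let
$$
K_A=K(A\cup\mathcal I(A)),\qquad \theta_A(t)=\Pi_{K_A}(ty).
$$
The curve $\theta_A$ is continuous, starts at $0$, and depends only on $Y$ and the columns indexed by $A$.

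As long as $\theta_{A_k}(t)$ satisfies the constraints of the main effects outside $A_k$, it lies in $K(C_k)\subseteq K_{A_k}$, and so equals $\Pi_{K(C_k)}(ty)$. Hence the $k$th path ends at the first $t$ for which $|X_j^T\theta_{A_k}(t)|=1$ for some $j\notin A_k$, or at $t_L$ if that comes sooner. Call this time $t_k$, and call the pairs $(A_k,t)$ with $0\le t\le t_k$ *visited*. We use four properties.

- **V1.** If $(A,t)$ is visited, then so is $(A,t')$ for $t'\le t$, and $|X_j^T\theta_A(t)|\le1$ for every main effect $j$.
- **V2.** Each $j\in\hat A$ enters at a visited pair $(A,t)$ with $j\notin A$ and $|X_j^T\theta_A(t)|=1$.
- **V3.** The pair $(\hat A,t_L)$ is visited.
- **V4.** Let $A^{(j)}_1\subset A^{(j)}_2\subset\cdots$ be the sets produced by running the algorithm on the same $Y$ with column $j$ deleted. If $(A,t)$ is visited and $j\notin A$, then $A$ is one of these sets.

The last follows by induction. A path at whose end $j$ does not enter ends at the same time, and with the same additions, when column $j$ is deleted.

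## 4 Theoretical Properties

We work with the model
$$
Y=\mu^*\mathbf 1+\sum_{v\in S^*}\beta_v^*X_v+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I),
$$
where $S^*$ consists of main effects and pairwise interactions, and $\beta_v^*=0$ for $v\notin S^*$. Let $S=\bigcup_{v\in S^*}v$ be the set of variables on which the signal depends. Let $\xi=P\varepsilon/(\sigma\sqrt n)$.

### 4.1 Random Normal Design

We let $p\to\infty$, and allow $n,S^*,\beta^*,\sigma$ and $\lambda_L$ to depend on $p$. The constants $\alpha,\gamma$ and $b$ below are fixed.

- **A1.** The entries of $Z_1,\dots,Z_p$ are independent $N(0,1)$ and independent of $\varepsilon$. Also $n\asymp p^\alpha$, where $0<\alpha<2$.
- **A2.** $|S|\le n^{o(1)}$, and $\|\beta^*\|/\sigma$ is bounded.
- **A3.** For some $\gamma\in(0,1/4]$, every interaction with $|\beta^*_{\{j,k\}}|>\sigma n^{-\gamma}$ has both $j$ and $k$ in $S^\circ=\{i:|\beta_i^*|\ge\sigma n^{-1/2+\gamma}\}$.
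- **A4.** $1\le t_L\le(\log p)^b$ for some $b\ge0$.

A2 and A3 hold when there is no signal. They also hold for any fixed signal and noise level such that the interacting variables have non-zero main effects, and for model (1). What A3 excludes is a large interaction with a very weak parent.

A4 puts $\lambda_L$ below the usual scale $\sigma\sqrt{\log(p)/n}$, by as large a power of $\log p$ as we wish. The proof shows that the final residual has norm $O_P\{\sigma\sqrt n/(t_L\sqrt{\log p})\}$. Thus the last fit explains all but a vanishing fraction of the noise.

**Theorem 1.** *Assume A1–A4, and let $m^*=\min\{n,(np)^{1/3}\}$. With probability tending to 1,*
$$
\frac{m^*}{(\log p)^4}\ \le\ |\hat A|\ \le\ m^*(\log p)^{3b+9}.
$$

Up to logarithmic factors, the size of the complete search is therefore as follows.

| Regime | Main effects collected | Interactions created |
|---|---|---|
| $0<\alpha\le1/2$ | $n$ | $n^2$ |
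| $1/2<\alpha<2$ | $(np)^{1/3}$ | $(np)^{2/3}$ |

In both regimes only a polynomially small fraction of all pairs is ever formed. If $n\le p$, the design matrix never has more than $p^{4/3+o(1)}$ columns.

The next result describes the residuals in the cube-root regime. Put
$$
\kappa=\frac{2-\alpha}{3},\qquad \tau^*=\sqrt{2\kappa\log p},\qquad \lambda^*=\frac{\sigma\tau^*}{\sqrt n}.
$$

**Theorem 2.** *Assume A1–A4 with $\alpha>1/2$. Then*
$$
\sup_{(A,t)\ \mathrm{visited}}\ \tau^*\,\big\|\theta_A(t)-\min(t,1/\tau^*)\,\xi\big\|\to0
$$
*in probability.*

In particular, at every visited point with $\lambda\le\lambda^*$, the residual equals $(\lambda/\lambda^*)P\varepsilon$ up to a vanishing relative error. Below $\lambda^*$ the residual and the entry threshold shrink together, which has the following consequence.

**Corollary 3.** *Assume A1–A4 with $\alpha>1/2$. Suppose that for a given variable $j$ and a fixed $r>0$,*
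$$
|\beta_j^*|=\sigma\sqrt{2r\log(p)/n},\qquad \sum_{k\ne j}|\beta^*_{\{j,k\}}|=O\big(\sigma\sqrt{\log(p)/n}\big).
$$

*(i) If $r>\kappa$ then $\mathbb P(j\in\hat A)\to1$. If $r<\kappa$ then $\mathbb P(j\in\hat A)\to0$.*

*(ii) Suppose also that every interaction has $|\beta_v^*|\le\sigma n^{-\gamma}$, and fix $r'$ with $\max(1-\alpha,0)<r'<r$. With probability tending to 1, every Lasso solution with candidates $C_1$ and $\lambda=\sigma\sqrt{2r'\log(p)/n}$ has $\hat\beta_j\neq0$.*

The interval $\max(1-\alpha,0)<r<\kappa$ is non-empty for every $\alpha\in(1/2,2)$. Take such an $r$ in model (1). With probability tending to 1, a two-stage method with the first-stage penalty in (ii) offers $\{1,2\}$ as a candidate. Backtracking does not, whatever the cap $T$ and the constant $M$.

### 4.2 Fixed Design

The upper bound in Theorem 1 rests on the following fact, which needs no assumption on the design or the response.

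**Proposition 4.** *Let $D_1\subseteq D_2\subseteq\cdots$ be candidate sets, let $B\ge t_L\|y\|$, and let $0<\eta\le B$. Then*
$$
\{\Pi_{K(D_k)}(ty):\ k\ge1,\ 0\le t\le t_L\}
$$
*is a union of at most $25(B/\eta)^3$ sets of diameter at most $\eta$.*

The proposition covers the whole Backtracking tree, including completed paths and interactions of any order. Shah (2016) exploits the fact that successive paths share initial portions exactly. Proposition 4 shows that, even after the paths separate, the number of appreciably different rescaled residuals is bounded independently of $T$.

## 5 Discussion

Backtracking has a natural size. Raising the cap beyond $m^*$ times a power of $\log p$ has no effect, and so the method needs no cap to keep its candidate set subquadratic. The same mechanism limits its sensitivity. To reach main effects below the boundary in Corollary 3, one must change the way candidates are generated or penalised.

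Our results have several limits. The powers of $\log p$ in Theorem 1 are unlikely to be sharp. We have not treated $\lambda_L=0$, where Proposition 4 gives nothing, or correlated designs, or signals that violate A3. The paths are followed continuously, whereas a very coarse grid could admit many variables at once and so behave like a two-stage method.

The heuristic of Section 2 also makes predictions for two other rules in Shah (2016). If each ever active main effect is paired with all $p$ variables, it predicts that about $\sqrt n$ main effects enter. If an interaction of any order is admitted once all of its lower-order terms have been active, it predicts $p^{1-\kappa'+o(1)}$ main effects, where
$$
\kappa'=\max_{d\ge1}\frac{d-\alpha}{2^d-1}.
$$
We leave both predictions as conjectures.

## Appendix A. Proof of Proposition 4

For a closed convex set $K$, points $x,x'$, and $z\in K$, we have the standard inequalities
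$$
\|\Pi_Kx-\Pi_Kx'\|^2\le(x-x')^T(\Pi_Kx-\Pi_Kx'), \tag{2}
$$
$$
\|x-z\|^2\ge\|x-\Pi_Kx\|^2+\|\Pi_Kx-z\|^2. \tag{3}
$$
By (2), $\Pi_K$ is 1-Lipschitz and $t\mapsto x^T\Pi_K(tx)$ is non-decreasing.

Write $\theta_k(t)=\Pi_{K(D_k)}(ty)$ and $e_k(t)=\|ty-\theta_k(t)\|^2$. Since $0\in K(D_k)$, we have $e_k(t)\in[0,B^2]$. For $k<l$ we have $\theta_l(t)\in K(D_k)$, so (3) gives
$$
\|\theta_k(t)-\theta_l(t)\|^2\le e_l(t)-e_k(t).
$$
Divide $[0,t_L]$ into $\lceil4B/\eta\rceil$ equal intervals, and divide $[0,B^2]$ into $\lceil4B^2/\eta^2\rceil$ equal intervals. Classify a pair $(k,t)$ by the interval containing $t$, with left endpoint $u$ say, and by the interval containing $e_k(u)$. If $(k,t)$ and $(l,t')$ are in the same class, then
$$
\|\theta_k(t)-\theta_l(t')\|\le\frac\eta4+\|\theta_k(u)-\theta_l(u)\|+\frac\eta4\le\eta .
$$
There are at most $25(B/\eta)^3$ classes. ∎

## Appendix B. Proof of Theorem 1

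Throughout we assume A1–A4 and take $p$ large. We write $\ell=\log p$, and use "w.h.p." for "with probability tending to 1". Positive constants $c,c'$ may change from line to line. Let $q(x)=\mathbb P(|N(0,1)|>x)$ and $\bar\theta_A(t)=\Pi_{K_A}(t\xi)$.

We use three standard facts.

- If $h$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}h\le L^2$. Also $\mathbb P(h-\mathbb Eh\ge x)$ and $\mathbb P(h-\mathbb Eh\le-x)$ are each at most $e^{-x^2/(2L^2)}$ (Boucheron, Lugosi and Massart, 2013).
- For a centred Gaussian vector $(G_v)$, we have $\mathbb P(|G_v|\le x\text{ for all }v)\ge\prod_v\mathbb P(|G_v|\le x)$ (Šidák, 1967).
- A subset of the unit ball of $\mathbb R^d$ has an $\eta$-net consisting of at most $(1+2/\eta)^d$ of its own points.

Note also that at most $(p+1)^m$ sets of main effects have size at most $m$.

### B.1 Preliminary Estimates

**Lemma 5.** *(i) For each fixed $\delta>0$, w.h.p. all of*
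$$
|\bar Z_j|,\quad|d_j-1|,\quad|d_{jk}-1|,\quad \tfrac1n|X_u^TX_v|\ \ (u\ne v),\quad \tfrac1{\sqrt n}|X_j^T\xi|,\quad \big|\|\xi\|-1\big|
$$
*are at most $n^{-1/2+\delta}$, where $\bar Z_j$ is the mean of $Z_j$. Moreover, w.h.p. $\|y\|\le B_0$ for a constant $B_0\geq 1$.*

*(ii) If $\tau\asymp\sqrt\ell$, $x=1+O(1/\ell)$, and $\theta\in H$ is deterministic with $\|\theta\|=1/\tau$, then*
$$
\mathbb P(|X_j^T\theta|>x)\asymp q(x\tau)\asymp q(\tau).
$$

*(iii) For deterministic $w\in H$ and $x>0$, we have $\mathbb P(|X_j^Tw|>x\|w\|)\le2e^{-x^2/4}$.*

*Proof.* (i) Consider the average over rows of a monomial of degree at most four in the raw variables. For each fixed even $r$, its $r$th central moment is $O(n^{-r/2})$. There are $O(p^4)=n^{O(1)}$ such averages, so by Markov's inequality they are all within $n^{-1/2+\delta/2}$ of their expectations w.h.p.

Each of $\bar Z_j$, $d_j-1$, $d_{jk}-1$ and $X_u^TX_v/n$ is one of finitely many functions of boundedly many of these averages. Each such function is smooth near the expectations and vanishes there. This gives the first four bounds. The next two follow from Gaussian concentration, since $X_j^T\xi\sim N(0,1)$.

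It follows that the Gram matrix of any $n^{o(1)}$ columns, divided by $n$, has eigenvalues in $[1/2,2]$. With A2, this bounds $\|y\|$.

(ii) We have $X_j^T\theta=Z_j^T\theta/d_j$, where $Z_j^T\theta\sim N(0,\tau^{-2})$ and $\mathbb P(|d_j-1|>n^{-1/3})\le2e^{-cn^{1/3}}$. Now use $q(z)\asymp e^{-z^2/2}/z$ for $z\ge1$.

(iii) This is the usual bound for spherical caps, as $X_j$ is uniform on the sphere of radius $\sqrt n$ in $H$. ∎

The next lemma shows that the variables in $S^\circ$ enter first, and that the signal has little effect on the residual afterwards.

**Lemma 6.** *W.h.p. the following hold.*

*(i) Every visited pair $(A,t)$ either has $A\supseteq S^\circ$, or has $A\subseteq S$ and $t\le n^{-\gamma/2}$.*

*(ii) Let $C$ be any candidate set such that $|\beta_v^*|\le\sigma n^{-\gamma}$ for all $v\notin C$. Then for all $t\le t_L$,*
$$
\|\Pi_{K(C)}(ty)-\Pi_{K(C)}(t\xi)\|\le n^{-\gamma/2}.
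$$
*In particular, $\|\theta_A(t)-\bar\theta_A(t)\|\le n^{-\gamma/2}$ whenever $A\supseteq S^\circ$ and $t\le t_L$.*

*Proof.* We work on the event of Lemma 5(i) with $\delta=\gamma/4$.

(i) Let $A\subseteq S$, and let $\hat\beta$ be the Lasso solution at time $t$ with candidates $A\cup\mathcal I(A)$. Its fitted vector has norm at most $\|PY\|$. The bound on Gram matrices then gives $\|\hat\beta\|_1\le\sigma n^{o(1)}$, and A2 gives the same bound for $\|\beta^*\|_1$. For $j\notin A$,
$$
X_j^T\theta_A(t)=t\bigg\{\frac{\sqrt n\,\beta_j^*}{\sigma}+X_j^T\xi+\sum_{v\ne j}\frac{(\beta_v^*-\hat\beta_v)X_j^TX_v}{\sigma\sqrt n}\bigg\}
=t\bigg\{\frac{\sqrt n\,\beta_j^*}{\sigma}+O(n^{\gamma/3})\bigg\}.
$$
If $j\notin S$, this is less than 1 in absolute value for all $t\le n^{-\gamma/2}$. If $j\in S^\circ$, it exceeds 1 in absolute value at $t=n^{-\gamma/2}$. So if $A_k\subseteq S$ and $A_k\not\supseteq S^\circ$, then $t_k\le n^{-\gamma/2}$ and $A_{k+1}\subseteq S$. The claim follows by induction.

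(ii) Let $\Delta$ be the difference of the two projections. For $v\in C$ we have $|X_v^T\Delta|\le2$, and for every $v$ we have $|X_v^T\Delta|\le\sqrt n\|\Delta\|$. By (2),
$$
\|\Delta\|^2\le\frac{t}{\sigma\sqrt n}\sum_{v\in S^*}\beta_v^*X_v^T\Delta\le n^{o(1)}\big(n^{-1/2}+n^{-\gamma}\|\Delta\|\big).
$$
As $\gamma\le1/4$, this gives $\|\Delta\|\le n^{-\gamma+o(1)}$. If $A\supseteq S^\circ$, then $C=A\cup\mathcal I(A)$ satisfies the hypothesis, by A3 and the inequality $n^{-1/2+\gamma}\le n^{-\gamma}$. ∎

### B.2 The Lower Bound

We first show that a small set of columns cannot fit much of the noise.

**Lemma 7.** *Let $q(\tau)\le1/2$. For any deterministic candidate set $C$ and $x>0$,*
$$
\mathbb P\Big\{\operatorname{dist}(\xi,\tau K(C))>2\sqrt{|C|q(\tau)/n}+x\Big\}\le e^{-nx^2/2}. \tag{4}
$$
*Consequently, for any deterministic $m\ge1$, w.h.p. every $A$ with $|A|\le m$ satisfies*
$$
\operatorname{dist}(\xi,\tau K_A)\le2\sqrt{m^2q(\tau)/n}+2\sqrt{m\ell/n}. \tag{5}
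$$

*Proof.* Condition on the design. The distance $h$ in (4) is an $n^{-1/2}$-Lipschitz function of $\varepsilon/\sigma$. Each $X_v^T\xi$ is standard normal, so Šidák's inequality and concentration give
$$
e^{-2|C|q(\tau)}\le\{1-q(\tau)\}^{|C|}\le\mathbb P(h=0)\le e^{-n(\mathbb Eh)^2/2}.
$$
Thus $\mathbb Eh\le2\sqrt{|C|q(\tau)/n}$, and (4) follows by concentration. For (5), use $|A\cup\mathcal I(A)|\le m^2$ and take $x=2\sqrt{m\ell/n}$. The total failure probability is at most $(p+1)^mp^{-2m}\le2/p$. ∎

On the other hand, a large residual forces a new variable to enter.

**Lemma 8.** *Let $\tau\asymp\sqrt\ell$.*

*(i) If $1\le m\le p/4$ and $pq(\tau)\ge m\ell^2/3$, then w.h.p. every visited pair with $|A|\le m$ has $\|\theta_A(t)\|<1/\tau$.*

*(ii) If $pq(\tau)\ge cn\ell^2$, then w.h.p. every visited pair has $\|\theta_A(t)\|<1/\tau$.*

*Proof.* (i) Fix $A$ with $|A|\le m$. Let $\theta$ be the first point of the curve $\theta_A$ with norm $1/\tau$, if there is one. It is a function of $\varepsilon$ and the columns in $A\cup S$, and at least $p/2$ columns are independent of these.

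If some visited $(A,t)$ has $\|\theta_A(t)\|\ge1/\tau$, then V1 gives $|X_j^T\theta|\le1$ for all $j$. By Lemma 5(ii), this has probability at most $e^{-cpq(\tau)}\le e^{-c'm\ell^2}$. Sum over the at most $(p+1)^m$ sets $A$.

(ii) Take a $1/n$-net of the sphere of radius $1/\tau$ in $H$, with at most $(3n)^n$ points. If the claim fails, V1 gives a point of this sphere satisfying every main effect constraint. A nearest net point $\theta'$ then has $|X_j^T\theta'|\le1+n^{-1/2}$ for all $j$. By Lemma 5(ii), such a net point exists with probability at most $(3n)^ne^{-c'n\ell^2}\to0$. ∎

**Proof of the lower bound in Theorem 1.** Put $m_-=m^*/\ell^4$. Define $\tau_-$ by $pq(\tau_-)=m_-\ell^2$, and let $\tau=\tau_-(1-1/\ell)$. Since $m^*/p$ is of the order of a negative power of $p$, we have $\tau_-\asymp\sqrt\ell$. Hence $q(\tau)\asymp q(\tau_-)$. From $(m^*)^3\le np$ and $m^*\le n$ we get
$$
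m_-^2q(\tau)/n=O(\ell^{-10}),\qquad m_-\ell/n\le\ell^{-3}.
$$
By (5), w.h.p. $\operatorname{dist}(\xi,\tau K_A)=O(\ell^{-3/2})$ uniformly over $|A|\le m_-$. We work on this event and those of Lemmas 5, 6 and 8(i), the last with $m_-$ and $\tau_-$.

Suppose that $|\hat A|\le m_-$. By V3, A4 and Lemma 6(i), we have $\hat A\supseteq S^\circ$. Lemma 6(ii) then gives
$$
\tau\|\theta_{\hat A}(1/\tau)\|\ge\|\xi\|-\operatorname{dist}(\xi,\tau K_{\hat A})-\tau n^{-\gamma/2}\ge1-O(\ell^{-3/2})>1-1/\ell .
$$
Thus $\|\theta_{\hat A}(1/\tau)\|>1/\tau_-$. But $(\hat A,1/\tau)$ is visited, since $1/\tau\le t_L$. This contradicts Lemma 8(i). ∎

### B.3 The Upper Bound

Define $\tau_+$ by $pq(\tau_+)=m^*\ell^2$, so that $\tau_+\asymp\sqrt\ell$. Put
$$
\rho=1/\tau_+,\qquad m_0=\lceil m^*\rceil,\qquad m_+=m^*\ell^{3b+9},\qquad m_1=\sqrt{m_0n}.
$$
When $\alpha>1/2$ we have $m^*=(np)^{1/3}$, and both $m_+/m_1$ and $m_1/n$ tend to zero polynomially fast.

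The next two lemmas show that the interactions among $2m_0$ variables keep the norm of the rescaled residual below $\rho$. The first rules out residuals that are concentrated on a few observations. For $E\subseteq\{1,\dots,n\}$, write $\theta|_E$ for the corresponding subvector.

**Lemma 9.** *Let $\alpha>1/2$. There is a constant $a>0$ such that w.h.p.*
$$
\big\|\theta_A(t)|_E\big\|\le n^{-a}
$$
*for all $A\supseteq S^\circ$ with $|A|\le m_1$, all $t\le t_L$, and all $E$ with $|E|\le m_0$.*

*Proof.* Condition on the design, and fix $A$, $t$ and a unit vector $w$. Since $K_A$ is symmetric, $w^T\bar\theta_A(t)$ is an odd function of $\varepsilon$, and so has mean zero. It is $(t_L/\sqrt n)$-Lipschitz in $\varepsilon/\sigma$. Therefore
$$
\mathbb P\{w^T\bar\theta_A(t)>x\}\le e^{-nx^2/(2t_L^2)}.
$$
Let $A$ range over the sets of size at most $m_1$, and let $t$ range over the multiples of $1/n$ in $[0,t_L]$. For each $E$ of size $m_0$, let $w$ range over a $1/2$-net of the unit vectors supported on $E$. The number of choices is at most
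$$
(p+1)^{m_1}(nt_L+1)(5n)^{m_0}\le e^{cm_1\ell}.
$$
So w.h.p. $\|\bar\theta_A(t)|_E\|\le c't_L\sqrt{m_1\ell/n}$ for all these $A,t,E$.

Passing to arbitrary $t$ adds at most $\|\xi\|/n$. Passing from $\bar\theta_A$ to $\theta_A$ adds at most $n^{-\gamma/2}$, by Lemma 6(ii). All three terms are polynomially small. ∎

With this $a$, define the deterministic set
$$
\mathcal F=\big\{\theta\in H:\ \|\theta\|=\rho,\ \ \|\theta|_E\|\le n^{-a}\text{ whenever }|E|\le m_0\big\}.
$$

**Lemma 10.** *Let $\alpha>1/2$. W.h.p., $K_A\cap\mathcal F=\emptyset$ for every $A$ with $|A|\ge2m_0$.*

*Proof.* Fix $\theta\in\mathcal F$ and disjoint sets $A',A''$ of $m_0$ main effects each. We first show that
$$
\mathbb P\big\{|(Z_j\circ Z_k)^T\theta|\le1+1/\ell\ \text{ for all }j\in A'',\ k\in A'\big\}\le2e^{-cn\ell^2}. \tag{6}
$$
For $k\in A'$, let $\nu_k$ be the distance from $\theta\circ Z_k$ to the span of $\{\theta\circ Z_l:l\in A',\ l<k\}$. Call $k$ *good* if $\nu_k\ge\rho(1-1/\ell)$.

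*Most indices are good.* Obtain $\phi$ from $\theta$ by setting its $m_0$ largest entries in absolute value to zero. Then
$$
\|\phi\|^2\ge\rho^2-n^{-2a},\qquad\|\phi\|_\infty^2\le n^{-2a}/m_0 .
$$
Condition on the $Z_l$ with $l\in A'$ and $l<k$. Let $Q$ be the projection on to the orthogonal complement of the corresponding vectors $\phi\circ Z_l$. Setting coordinates to zero is a linear contraction, so $\nu_k\ge h:=\|Q(\phi\circ Z_k)\|$.

The function $h$ is $\|\phi\|_\infty$-Lipschitz in $Z_k$. Since $I-Q$ has rank at most $m_0$,
$$
\mathbb Eh^2=\operatorname{tr}\{Q\operatorname{diag}(\phi)^2\}\ge\|\phi\|^2-m_0\|\phi\|_\infty^2\ge\rho^2-2n^{-2a}.
$$
Also $\operatorname{Var}h\le n^{-2a}$, and so $\mathbb Eh\ge\rho\{1-1/(2\ell)\}$. By concentration, the conditional probability that $k$ is not good is at most
$$
\exp\{-\rho^2m_0n^{2a}/(8\ell^2)\}\le\exp(-m_0n^a).
$$
Hence the probability that at least half of $A'$ is not good is at most $2^{m_0}\exp(-m_0^2n^a/2)$. This is at most $e^{-n\ell^2}$, because $m_0^2\ge(np)^{2/3}\ge n$.

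*Good indices produce violations.* Condition on the columns in $A'$, and suppose that at least half of the indices are good. For $j\in A''$, the variables $G_k=Z_j^T(\theta\circ Z_k)$, $k\in A'$, are jointly Gaussian. Given its predecessors, $G_k$ is normal with standard deviation $\nu_k$.

Among normal distributions with a given variance, the centred one gives a symmetric interval the most mass. So for good $k$, the conditional probability that $|G_k|\le1+1/\ell$ is at most
$$
1-q\Big(\tau_+\frac{1+1/\ell}{1-1/\ell}\Big)\le1-cq(\tau_+).
$$
Multiplying over good $k$, and then over the independent columns $j\in A''$, gives the bound $\exp\{-cm_0^2q(\tau_+)/2\}$. Since
$$
m_0^2q(\tau_+)\ge(m^*)^3\ell^2/p=n\ell^2,
$$
this proves (6).

*Uniformity.* Take a $1/n$-net $\mathcal N\subseteq\mathcal F$ with at most $(3n)^n$ points. There are at most $p^{2m_0}$ pairs $(A',A'')$, and $(3n)^np^{2m_0}\le e^{c'n\ell}$. So w.h.p. the event in (6) occurs for no $\theta\in\mathcal N$ and no pair $(A',A'')$.

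Now suppose that $\theta\in K_A\cap\mathcal F$ with $|A|\ge2m_0$. A nearest net point $\theta'$ has $|X_v^T\theta'|\le1+n^{-1/2}$ for all $v\in A\cup\mathcal I(A)$. Since $Z_j=d_jX_j+\bar Z_j\mathbf 1$ and $\theta'\in H$, for distinct $j,k\in A$ we have
$$
(Z_j\circ Z_k)^T\theta'=d_jd_kd_{jk}X_{\{j,k\}}^T\theta'+d_j\bar Z_kX_j^T\theta'+d_k\bar Z_jX_k^T\theta'.
$$
On the event of Lemma 5(i) with $\delta=1/6$, this is at most $1+O(n^{-1/3})\le1+1/\ell$ in absolute value. Choosing disjoint $A',A''\subseteq A$ gives a contradiction. ∎

We now count the variables that enter while the residual is small.

**Lemma 11.** *Let $J$ be the number of variables $j\notin S$ that enter at a pair $(A,t)$ with $\|\theta_A(t)\|\le\rho$. W.h.p., $J\le m_+/2$.*

*Proof.* Fix $j\notin S$. If $\|y\|\le B_0$, let
$$
\Theta_j=\big\{\theta_{A_k^{(j)}}(t):\ k\ge1,\ t\le t_L\big\}\cap\{\theta:\|\theta\|\le\rho\},
$$
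and otherwise let $\Theta_j$ be empty. This set is determined by $Y$ and the columns other than $j$. These are independent of $X_j$, and we condition on them. By V2 and V4, if $\|y\|\le B_0$ and $j$ is counted by $J$, then $|X_j^T\theta|=1$ for some $\theta\in\Theta_j$.

Apply Proposition 4 with $B=B_0t_L$ to the nested sets $A_k^{(j)}\cup\mathcal I(A_k^{(j)})$. It gives an $\ell^{-2}$-net $\mathcal N_1\subseteq\Theta_j$ and a $1/n$-net $\mathcal N_2\subseteq\Theta_j$ with
$$
|\mathcal N_1|\le c\ell^{3b+6},\qquad|\mathcal N_2|\le c\ell^{3b}n^3 .
$$
Given $\theta\in\Theta_j$, let $\theta_2$ be a nearest point of $\mathcal N_2$, and let $\theta_1$ be a point of $\mathcal N_1$ nearest to $\theta_2$. Then
$$
|X_j^T\theta|\le|X_j^T\theta_1|+|X_j^T(\theta_2-\theta_1)|+n^{-1/2}.
$$
If the left side equals 1, then either the first term exceeds $1-2/\ell$ or the second exceeds $1/\ell$. By parts (ii) and (iii) of Lemma 5, this happens for some $\theta\in\Theta_j$ with probability at most
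$$
c|\mathcal N_1|q(\tau_+)+2|\mathcal N_2|e^{-\ell^2/4}\le c'\ell^{3b+6}q(\tau_+).
$$
Summing over $j$ gives $\mathbb E\big[J\,\mathbb 1\{\|y\|\le B_0\}\big]\le c'm^*\ell^{3b+8}$. Markov's inequality completes the proof. ∎

**Proof of the upper bound in Theorem 1.** We show that w.h.p.
$$
|\hat A|\le m_+\quad\text{and}\quad\|\theta_A(t)\|<\rho\ \text{ for every visited }(A,t). \tag{7}
$$

If $\alpha\le1/2$, then $m^*\asymp n$, so Lemma 8(ii) with $\tau=\tau_+$ gives the second statement. Lemma 11 then gives $|\hat A|\le|S|+J\le m_+$.

Now let $\alpha>1/2$. We work on the events of Lemmas 6, 9, 10 and 11, and of Lemma 8(i) with $m=2m_0$ and $\tau=\tau_+$. The last of these gives the norm bound for visited pairs with $|A|\le2m_0$.

Consider a visited pair with $2m_0<|A|\le m_1$. Then $A\not\subseteq S$, so $A\supseteq S^\circ$ by Lemma 6(i). If $\|\theta_A(t)\|\ge\rho$, then $\|\theta_A(t')\|=\rho$ for some $t'\le t$. By Lemma 9 we have $\theta_A(t')\in K_A\cap\mathcal F$, contradicting Lemma 10. So the norm bound holds at all visited pairs with $|A|\le m_1$.

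It follows that if $|A_k|\le m_1$, then every variable in $A_{k+1}\setminus S$ is counted by $J$. In that case
$$
|A_{k+1}|\le|S|+J\le m_+\le m_1 .
$$
Induction from $A_1=\emptyset$ proves (7). ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Define $\tau$ by $q(\tau)=n/(m_+\ell)^2$. Both $q(\tau)$ and $q(\tau_+)$ equal $p^{-\kappa+o(1)}$, so $\tau\sim\tau_+\sim\tau^*$. By (5), w.h.p.
$$
\operatorname{dist}(\xi,\tau K_A)\le3/\ell\qquad\text{for all }A\text{ with }|A|\le m_+.
$$
We work on this event, on (7), and on the events of Lemmas 5 and 6. All error terms below are uniform over visited pairs $(A,t)$.

If $A\not\supseteq S^\circ$, then $t\le n^{-\gamma/2}$, so both $\theta_A(t)$ and $t\xi$ have norm $o(1/\tau^*)$. Otherwise Lemma 6(ii) allows us to replace $\theta_A(t)$ by $\bar\theta_A(t)$.

For $t\le1/\tau$ we have $t\tau K_A\subseteq K_A$, and so
$$
\|\bar\theta_A(t)-t\xi\|=\operatorname{dist}(t\xi,K_A)\le t\operatorname{dist}(\xi,\tau K_A)=o(1/\tau).
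$$
For $t>1/\tau$, the monotonicity noted after (3) gives
$$
\xi^T\bar\theta_A(t)\ge\xi^T\bar\theta_A(1/\tau)=\{1-o(1)\}/\tau .
$$
By (7) we also have $\|\bar\theta_A(t)\|\le\{1+o(1)\}/\tau$. Since $\|\xi\|\to1$, expanding the square gives $\|\bar\theta_A(t)-\xi/\tau\|^2=o(\tau^{-2})$.

In both cases $\bar\theta_A(t)$ is within $o(1/\tau)$ of $\min(t,1/\tau)\xi$. As $\tau\sim\tau^*$, the result follows. ∎

For the corollary, let $j$ be the variable in its statement, and let $Z_{-j}$ denote the other raw columns. Put
$$
g=\frac1{\sigma\sqrt n}\sum_{v\ni j}\beta_v^*X_v,\qquad \zeta=\xi+g=y-\frac1{\sigma\sqrt n}\sum_{v\not\ni j}\beta_v^*X_v .
$$
Then $n\|g\|^2\le c\ell$ deterministically, and $\zeta$ is a function of $(Y,Z_{-j})$. By Lemma 5(i) and the fact that $X_j^T\xi\sim N(0,1)$,
$$
|X_j^T\zeta|=\sqrt{2r\ell}+O_P(1). \tag{8}
$$
The column $X_j$ is no longer independent of $Y$. The next lemma deals with this.

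**Lemma 12.** *Let $\eta_p\to0$ be deterministic, and let $\mathcal W\subseteq H$ be a set determined by $(Y,Z_{-j})$. Suppose that its elements have norm at most $\eta_p/\sqrt\ell$, and that it has a $1/n$-net consisting of at most $p^c$ of its points. Then $\sup_{w\in\mathcal W}|X_j^Tw|\to0$ in probability.*

*Proof.* Let $\mathbb P_0$ be the law of $(Y,Z)$ when the terms with $v\ni j$ are removed from the model. Under $\mathbb P_0$, the column $X_j$ is independent of $(Y,Z_{-j})$. Fix $x>0$, and let $\Omega$ be the event that the supremum exceeds $x+n^{-1/2}$. By Lemma 5(iii),
$$
\mathbb P_0(\Omega)\le2p^c\exp\{-x^2\ell/(4\eta_p^2)\},
$$
which tends to zero faster than any power of $p$.

The design has the same law under $\mathbb P$ and $\mathbb P_0$. Given the design, the likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment $\exp(n\|g\|^2)\le p^{c'}$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality, $\mathbb P(\Omega)^2\le p^{c'}\mathbb P_0(\Omega)\to0$. ∎

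**Proof of Corollary 3.** (i) Since $\|g\|\to0$, Theorem 2 remains true with $\zeta$ in place of $\xi$. So there is a deterministic $\eta_p\to0$ such that w.h.p.
$$
\|\theta_A(t)-\min(t,1/\tau^*)\zeta\|\le\eta_p/\sqrt\ell
$$
at all visited pairs. Let $\mathcal W$ consist of those vectors
$$
\theta_{A_k^{(j)}}(t)-\min(t,1/\tau^*)\zeta,\qquad k\ge1,\ t\le t_L,
$$
that have norm at most $\eta_p/\sqrt\ell$. We take $\mathcal W=\{0\}$ instead if $\|y\|>B_0$ or $\|\zeta\|>2$.

The set $\mathcal W$ lies on at most $p$ curves, each of length at most $(B_0+2)t_L$. Hence Lemma 12 applies. Together with V4 and (8), it gives
$$
|X_j^T\theta_A(t)|=\min(t\tau^*,1)\sqrt{r/\kappa}+o_P(1),
$$
uniformly over visited pairs with $j\notin A$.

If $r<\kappa$, then w.h.p. this is less than 1 at every such pair, so $j\notin\hat A$ by V2. If $r>\kappa$ and $j\notin\hat A$, then, outside an event of vanishing probability, it exceeds 1 at the visited pair $(\hat A,t_L)$. This contradicts V1.

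(ii) Let $C=C_1\setminus\{j\}$, $\tau=\sqrt{2r'\ell}$ and $\theta=\Pi_{K(C)}(y/\tau)$. The vector $\theta$ is a function of $(Y,Z_{-j})$. Since $r'>1-\alpha$, the quantity $pq(\tau)/n\le p^{1-r'}/n$ is polynomially small.

By Lemma 6(ii), inequality (4) with $x=n^{-1/4}$, and the bound on $\|g\|$, we have $\|\theta-\zeta/\tau\|\le n^{-c}$ w.h.p. Apply Lemma 12 to this single vector, replaced by $0$ if the bound fails. With (8), this gives
$$
|X_j^T\theta|=\sqrt{r/r'}+o_P(1),
$$
which exceeds 1 w.h.p.

A Lasso solution with candidates $C_1$ and $\hat\beta_j=0$ would also solve the problem with candidates $C$. Its rescaled residual would therefore be $\theta$, which violates the KKT condition for variable $j$. ∎

## References

Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer.

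Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2010). Hierarchical selection of variables in sparse high-dimensional regression. *IMS Collections* 6, 56–69.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 488–499.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* 32, 407–499.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64, 85–96.

Guédon, O., Krahmer, F., Kümmerle, C., Mendelson, S. and Rauhut, H. (2019). On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258.

Hao, N., Feng, Y. and Zhang, H. H. (2018). Model selection for high-dimensional quadratic regression via regularization. *J. Amer. Statist. Assoc.* 113, 615–625.

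Hao, N. and Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. *J. Amer. Statist. Assoc.* 109, 1285–1301.

Li, Y. and Singer, Y. (2018). The well tempered Lasso. arXiv:1806.03190.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. arXiv:1205.0079.

Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46, 224–234.

Rudelson, M. (2012). Row products of random matrices. *Adv. Math.* 231, 3199–3231.

Shah, R. D. (2016). Modelling interactions in high-dimensional data with Backtracking. *J. Mach. Learn. Res.* 17. arXiv:1208.1174.

Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

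Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 626–633.

Su, W. J. (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika* 105, 517–527.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* 58, 267–288.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40, 1198–1232.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.
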